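# On the Sparsity of Near-Optimal Controllers for Relaxation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pates, Bergeling and Rantzer solved an H-infinity problem for relaxation systems in closed form, but their controller may link every sensor to every actuator. We study how many direct links are needed when the cost (the squared gain) may exceed its minimum by a factor $1+\varepsilon$. For stable relaxation systems built as $m$-port circuits without transformers, the worst-case answer has order $m\log^2m/\varepsilon^2$, provided that $m$ is large and $m^{-1/3}\le\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0<1/3$. A static controller attains this bound. On certain planar RC networks, not even nonlinear time-varying controllers improve on it. In the same range, the logarithms disappear if the ports share a ground. General stable relaxation systems have a sharp threshold: $m$ links always achieve the factor 2, while any fixed smaller factor can require order $m^2$ links.

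## I. Introduction

This paper is about the communication needed to control a relaxation system well. These systems model RC and RL circuits, heat conduction and viscoelastic materials, and Willems showed that they admit symmetric state-space realisations [1]. Pates, Bergeling and Rantzer [2] used that symmetry to prove that the static law
$$u=-G(0)y$$
minimises the worst-case value of $\int(|y|^2+|u|^2)\,dt$ over disturbances of unit energy. Their controller has the sparsity of $G(0)$. However, $G(0)$ is usually full, even for a sparse circuit. It is therefore natural to ask how much sparsity can be bought with a small loss in performance.

Related closed-form controllers appear in [3]–[5], and are sparse when the plant data have a suitable pattern. For linear quadratic problems, truncation gives near-optimal local controllers under assumptions of locality, uniform stabilisability and slow graph growth [6], [7]. Limitations of local feedback on lattices are derived in [8]. The closest work is that of Siami and Motee [9]. They apply spectral sparsification to consensus networks, and derive trade-offs between sparsity and performance for Laplacian gains with bounded weights. To our knowledge, matching bounds over arbitrary link patterns and arbitrary controllers have not been obtained for the problem in [2].

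We give such bounds. For stable systems with $m$ ports, $m$ large, the worst-case number of links needed to come within a factor $1+\varepsilon$ of the optimal cost is as follows. Here $\varepsilon_0<1/3$ is any constant.

| Relaxation systems | Range | Links |
|---|---|---|
| Transformerless circuits with a common ground | $m^{-1/3}\le\varepsilon\le\varepsilon_0$ | $\Theta(m/\varepsilon^2)$ |
| Transformerless circuits | $m^{-1/3}\le\varepsilon\le\varepsilon_0$ | $\Theta(m\log^2m/\varepsilon^2)$ |
| All | fixed $0<\varepsilon<1$ | $\Theta(m^2)$ |
| All | $\varepsilon\ge1$ | at most $m$ |

The main result is the second row. Its upper bound is independent of the number of states, the topology and the element values, and rests on the localisation of electrical flows [10], [11]. Its lower bound uses a planar circuit with $k$ length scales. A controller must separate potential differences from circulating currents on all of these scales at once, and we show that this costs order $k^2/\varepsilon^2$ links per port. The bounds are stated in Section III, and the extremal systems are constructed in Section IV.

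## Notation

The Euclidean, spectral and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The matrix $\operatorname{abs}(M)$ has entries $|M_{ij}|$, and $M_{\rm off}$ is $M$ with its diagonal set to zero. We use $\preceq$ for the semidefinite order and $M^\dagger$ for the pseudo-inverse. If $P$ is an orthogonal projection, then $P_\perp=I-P$.

Graphs may have parallel edges and loops. The *cut space* of a directed graph consists of the edge vectors that are differences of node potentials. Its orthogonal complement consists of the *circulations*.

## II. Preliminaries

By [1, Theorem 9], the stable relaxation systems are the $m\times m$ transfer functions $G$ from $u$ to $y$ that have a minimal realisation
$$
\dot x=Ax+Bu+w,\quad x(0)=0,\qquad y=B^Tx+Du,\tag{1}
$$
with $A\prec0$ and $D\succeq0$ symmetric. The signal $w$ is a disturbance, and in these coordinates the energy weighting used in [2] is the identity. Throughout,
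$$G_0=G(0)=D-B^TA^{-1}B\succeq0,\qquad\Lambda=(I+G_0^2)^{-1/2}.$$

The cost $J$ of a control law is the smallest $\gamma$ such that every closed-loop trajectory satisfies
$$
\int_0^T|y|^2+|u|^2\,dt\le\gamma\int_0^T|w|^2\,dt\quad\text{for all }T>0.\tag{2}
$$
For a stabilising rational controller, $J$ is the squared $\mathscr H_\infty$ norm from $w$ to $(y,u)$.

**Theorem 1** ([2]). *The law $u=-G_0y$ minimises $J$ over stabilising rational controllers. The minimum is $J_*=\|\Lambda B^TA^{-1}\|^2$.*

In [2] the input carries a weight $\alpha^2$. This weight can be removed by rescaling $u$, which in a circuit only rescales the element values.

We single out the systems that can be wired together from two-terminal elements.

**Definition 1.** A stable relaxation system is a *network system* if it is the impedance or admittance matrix of a finite circuit of positive resistors, inductors and capacitors, with no transformers or mutual inductances. Each port is a pair of nodes. The system is *grounded* if one node belongs to every port.

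We need two results from spectral graph theory. Consider a graph with conductances $c_e>0$, signed incidence vectors $b_e$ and Laplacian $L=\sum_ec_eb_eb_e^T$. Its *transfer current matrix* is the orthogonal projection $\Pi$ with entries
$$\Pi_{ef}=\sqrt{c_ec_f}\;b_e^TL^\dagger b_f.$$

**Theorem 2** (Gurel-Gurevich, Nachmias and Sachdeva [11]). *If the graph has $n$ nodes, then $\|\operatorname{abs}(\Pi)\|\le2\ln n$.*

This sharpens the bound $O(\log^2n)$ of Schild, Rao and Srivastava [10]. Since it is recent, a proof is included in the Appendix.

**Theorem 3** (Batson, Spielman and Srivastava [12]). *Let $S=\sum_kz_kz_k^T$ be a finite sum with $z_k\in\mathbb R^m$, and let $d>1$ be an integer. There are weights $s_k\ge0$, at most $dm$ of them nonzero, such that*
$$S\preceq\sum_ks_kz_kz_k^T\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2S.$$

All our lower bounds use the following family of plants.

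**Example 1.** Let $P$ be the orthogonal projection onto a subspace $\mathcal V\subseteq\mathbb R^m$, and let $0<\psi<\varphi<\pi/2$. In (1) take $D=0$ and
$$B=P\sin\varphi+P_\perp\sin\psi,\qquad A=-(P\cos\varphi+P_\perp\cos\psi)B.$$
Then
$$G_0=P\tan\varphi+P_\perp\tan\psi,\qquad\Lambda=P\cos\varphi+P_\perp\cos\psi.$$
Thus $B=\Lambda G_0$ and $A=-\Lambda B$, which gives $J_*=1$. Since $y=Bx$, the dynamics can be written as
$$
w=B^{-1}\dot y+\Lambda y-Bu.\tag{3}
$$
Furthermore,
$$G(s)^{-1}=g_\varphi(s)P+g_\psi(s)P_\perp,\qquad g_\chi(s)=\frac{s}{\sin^2\chi}+\cot\chi.$$

Suppose now that $\mathcal V$ is the cut space of a directed graph $\Gamma$ with $m$ edges. Then $G$ is a network system. To see this, note that each of $g_\varphi$ and $g_\psi-g_\varphi$ is the admittance of a resistor in parallel with a capacitor. Replace every edge of $\Gamma$ by these two admittances in series, with $g_\varphi$ at the tail, and put a port across $g_\varphi$.

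Let $u$ and $y$ be the port currents and voltages, and let $z\in\mathcal V$ be the voltages across the original edges. The edge currents $(g_\psi-g_\varphi)(z-y)$ form a circulation, so $z=Py$. Current balance at the middle nodes now gives
$$u=g_\varphi y+(g_\psi-g_\varphi)P_\perp y=G^{-1}y.$$
Hence $G$ is the impedance of a circuit with $2m$ resistors and $2m$ capacitors. This circuit is planar, ports included, whenever $\Gamma$ is planar.

## III. Results

We allow a very large class of control laws. A *controller* is a Borel map $\mathcal K$ from the locally square integrable signals $[0,\infty)\to\mathbb R^m$ to themselves, with $\mathcal K(0)=0$. It acts by $u=-\mathcal K(y)$.

The controller *uses the links* $\mathcal E\subseteq\{1,\dots,m\}^2$ if, for each $i$, the $i$th component of $\mathcal K(y)$ is determined by the signals $y_j$ with $(i,j)\in\mathcal E$. For a transfer matrix, the links are its nonzero entries.

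**Problem 1.** Given $G$ and $\varepsilon>0$, find the least number of links $\ell(G,\varepsilon)$ used by a controller with $J\le(1+\varepsilon)J_*$.

Causality and well-posedness are not required here. This only strengthens the lower bounds, while the upper bounds are attained by stabilising static gains.

**Theorem 4.**

1) *There is an absolute constant $C$ such that, for $0<\varepsilon\le1$ and every stable relaxation system $G$ with $m$ ports,*
$$
\ell(G,\varepsilon)\le\begin{cases}Cm\ln^2(2m)/\varepsilon^2&\text{if $G$ is a network system,}\\ Cm/\varepsilon^2&\text{if $G$ is a grounded network system,}\\ m&\text{if }\varepsilon=1.\end{cases}
$$
*Each bound is achieved by a law $u=-Ky$ with a constant matrix $K\succeq0$.*

2) *For every $0<\varepsilon_0<1/3$ there is a $c>0$ with the following property. Whenever $2/\sqrt m\le\varepsilon\le\varepsilon_0$, there is a planar RC network system $G$ with $m$ ports and $4m$ elements such that*
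$$\ell(G,\varepsilon)\ge c\,\frac{m\ln^2(\varepsilon^2m)}{\varepsilon^2}.$$
*There is also a grounded one with $\ell(G,\varepsilon)\ge cm/\varepsilon^2$.*

3) *For every $0<\varepsilon<1$ there is a $c>0$ such that, for all sufficiently large $m$, some stable relaxation system with $m$ ports and $m$ states has $\ell(G,\varepsilon)\ge cm^2$.*

If $\varepsilon\ge m^{-1/3}$, then $\ln(\varepsilon^2m)\ge\frac13\ln m$. The theorem therefore gives the table in the Introduction. A numerical case may help to fix ideas before the proof.

**Example 2.** Suppose that a 25% increase in cost is acceptable. On average, an actuator then needs a bounded number of measurements in a grounded circuit. In the worst case it needs order $\log^2m$ measurements in a circuit with floating ports, and order $m$ in a general relaxation system. If the cost may double, its own measurement is always enough.

**Remark 1.** A link records the dependence of an actuator on a sensor, however the signal is carried. The theorem does not bound the size of implementations with internal nodes or relays. Indeed, for the planar plants in 2), the dual network construction in [2] realises $G_0$ with $O(m)$ resistors. A sparse circuit realisation and a sparse feedback law are thus different properties, even for approximately optimal control.

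*Proof of Theorem 4.* There are four stages. The first two prove 1). The third reduces arbitrary controllers for Example 1 to static gains, and the fourth gives a lower bound on the number of nonzero entries in such a gain. Claims 2) and 3) are then completed by the constructions in Section IV. We write $v=-u$ throughout.

*Stage 1: a test for near-optimality.* The matrix
$$\begin{bmatrix}\Lambda&\Lambda G_0\\-\Lambda G_0&\Lambda\end{bmatrix}$$
is orthogonal. Hence, for all $y,v\in\mathbb R^m$,
$$
|y|^2+|v|^2=|\Lambda(y+G_0v)|^2+|\Lambda(v-G_0y)|^2.\tag{4}
$$
The first term on the right is the squared length of the projection of $(y,v)$ onto the graph $\{(z,G_0z):z\in\mathbb R^m\}$.

Let $v=Ky$ with $K\succeq0$. As observed in [2], the closed loop is $\dot x=-A_Kx+w$, where
$$A_K=-A+BK^{1/2}(I+K^{1/2}DK^{1/2})^{-1}K^{1/2}B^T\succ0.$$
It is stable, and $(y,v)$ is a linear function of $x$. The transfer function from $w$ to $(y,v)$ therefore equals its value at zero multiplied by $(I+sA_K^{-1})^{-1}$. This factor is a contraction on the imaginary axis, so $J$ is the squared steady-state gain.

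In steady state $y+G_0v=-B^TA^{-1}w$, so the first term on the right of (4) is at most $J_*|w|^2$. Consequently, if $\delta<1$ and
$$
|\Lambda(K-G_0)y|^2\le\delta\,(|y|^2+|Ky|^2)\quad\text{for all }y,\tag{5}
$$
then $J\le J_*/(1-\delta)$.

Since $(1-g)^2\le1+g^2$ for $g\ge0$, the gain $K=I$ satisfies (5) with $\delta=1/2$. This proves $\ell(G,1)\le m$.

*Stage 2: saturation and sparsification.* The matrix $G_0$ can be arbitrarily large, so we first limit its gain. Put
$$\tau=\sqrt\varepsilon/3,\qquad K_\tau=G_0(I+\tau G_0)^{-1}\succeq0.$$
Let $G$ be a network system. Lemma 1 in the Appendix shows that
$$\|\operatorname{abs}((\tau K_\tau)_{\rm off})\|\le\kappa,$$
where $\kappa=2\ln(2m)$ in general and $\kappa=1$ in the grounded case. Apply Lemma 2 to $\tau K_\tau$ with $\eta=\tau^2$, and divide the result by $\tau$. This gives a symmetric $K$ with $O(m\kappa^2/\varepsilon^2)$ nonzero entries and
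$$K_\tau\preceq K\preceq K_\tau+\tau I.$$

Now $G_0-K_\tau=\tau G_0K_\tau$, and both $\Lambda$ and $\Lambda G_0$ are contractions. Therefore
$$|\Lambda(K-G_0)y|\le\tau|y|+\tau|K_\tau y|\le\tau(1+\tau)|y|+\tau|Ky|.$$
Since $\tau\le1/3$, the Cauchy–Schwarz inequality gives (5) with $\delta=3\tau^2=\varepsilon/3$. As $(1-\varepsilon/3)^{-1}\le1+\varepsilon$, claim 1) follows.

*Stage 3: reduction to static gains.* Consider the plant in Example 1. Let $\gamma=1+\varepsilon$, and assume that $\gamma\sin^2\varphi<1$. The quadratic form
$$F(y,v)=|y|^2+|v|^2-\gamma|\Lambda y+Bv|^2$$
is then strongly convex in $v$. We claim that if some controller using the links $\mathcal E$ has $J\le\gamma$, then there is a matrix $K$ supported on $\mathcal E$ with
$$
F(y,Ky)\le0\quad\text{for all }y\in\mathbb R^m.\tag{6}
$$
After averaging over time, we use the Gaussian and minimax argument of team decision theory [13], [14].

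For $\xi\in\mathbb R^m$, set $y(t)=\min(t,1)\,\xi$ and $v=\mathcal K(y)$. Defining $w$ by (3) makes these signals a closed-loop trajectory. On $[0,1]$, the expression $|y|^2+|v|^2-\gamma|w|^2$ is quadratic in $(\xi,v)$, and its part of second order in $v$ has matrix $I-\gamma B^2\succ0$. It is therefore at least $-\beta|\xi|^2$, where $\beta$ depends only on the plant and $\gamma$. For $t>1$ the same expression equals $F(\xi,v(t))$.

By (2) and Jensen's inequality, the average
$$f(\xi)=\frac1T\int_1^{T+1}v(t)\,dt$$
satisfies
$$F(\xi,f(\xi))\le\beta|\xi|^2/T.$$
The map $f$ is Borel, and this inequality shows that it grows at most linearly. Moreover, $f_i$ depends only on the $\xi_j$ with $(i,j)\in\mathcal E$.

Now let $\xi$ be a centred Gaussian vector whose covariance $\Sigma\succeq0$ has trace one. Define $(K\xi)_i$ as the mean-square projection of $f_i(\xi)$ onto the span of $\{\xi_j:(i,j)\in\mathcal E\}$, with $K$ supported on $\mathcal E$. Every coordinate of $\xi$ is the sum of an element of this span and a centred variable independent of those $\xi_j$. The residual $r=f(\xi)-K\xi$ is therefore uncorrelated with $\xi$. Since $F(0,r)\ge0$,
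$$\mathbb E\,F(\xi,K\xi)=\mathbb E\,F(\xi,f(\xi))-\mathbb E\,F(0,r)\le\beta/T.$$

Letting $T\to\infty$ shows that $\inf_K\mathbb E\,F(\xi,K\xi)\le0$ for every $\Sigma$, where $K$ ranges over the matrices supported on $\mathcal E$. This expectation is continuous, convex in $K$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. Sion's minimax theorem [15] allows the infimum over $K$ and the maximum over $\Sigma$ to be exchanged, giving
$$\inf_K\ \max_{|y|=1}F(y,Ky)\le0.$$
The maximum is continuous in $K$ and tends to infinity with $\|K\|$. The infimum is thus attained, which proves (6).

*Stage 4: counting the entries.* Let $\varepsilon\le\varepsilon_0<1/3$, and put $\theta=\arctan\sqrt\varepsilon$ and $\theta_0=\arctan\sqrt{\varepsilon_0}$. Then $\gamma=1/\cos^2\theta$. Since $\theta_0<\pi/6$, we can fix $\lambda>1$, depending only on $\varepsilon_0$, with $(2\lambda+1)\theta_0<\pi/2$. In Example 1 choose
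$$
\varphi=\pi/2-\lambda\theta,\qquad\psi=(\lambda-1)\theta.\tag{7}
$$
Then $0<\psi<\varphi$ and $\sin\varphi<\cos\theta$, so Stage 3 applies.

Call a pair $X,Y\succeq0$ a *$\mu$-certificate* for $\mathcal V$ if both have trace one, their ranges lie in $\mathcal V$ and $\mathcal V^\perp$ respectively, and
$$|X_{ij}-Y_{ij}|\le\mu/m\quad\text{for all }i,j.$$
One can regard $X$ and $Y$ as the covariances of two signals that call for very different gains, but look alike to any pair of sensors. We will show that if $\dim\mathcal V\le\varepsilon^2m$ and $\mathcal V$ has a $\mu$-certificate, then
$$
\ell(G,\varepsilon)\ge c_0\,\frac{m}{\mu^2\varepsilon^2},\tag{8}
$$
where $c_0>0$ depends only on $\varepsilon_0$.

Let $K$ be supported on $\mathcal E$ and satisfy (6). By the comment after (4), each nonzero $(y,Ky)$ makes an angle of at most $\theta$ with the graph of $G_0$. Each vector in that graph makes an angle of at most $\varphi$ with $\mathbb R^m\times\{0\}$. Since $\varphi+\theta<\pi/2$,
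$$
\|K\|\le\tan(\varphi+\theta)=\cot((\lambda-1)\theta).\tag{9}
$$

Next, $F(y,v)=F_\varphi(Py,Pv)+F_\psi(P_\perp y,P_\perp v)$, where
$$
\begin{aligned}
F_\chi(y,v)&=|y|^2+|v|^2-\gamma|y\cos\chi+v\sin\chi|^2\\
&=(1-\gamma\sin^2\chi)\,\big(v-y\tan(\chi-\theta)\big)^T\big(v-y\tan(\chi+\theta)\big).
\end{aligned}
$$
The factorisation holds because $1+t^2-\gamma(\cos\chi+t\sin\chi)^2$ has the roots $t=\tan(\chi\pm\theta)$. For $\chi\in\{\varphi,\psi\}$ the leading factor is positive, so $F_\chi(0,v)\ge0$. Also, $F_\chi(y,v)\le0$ places $v$ in the ball that has the segment from $y\tan(\chi-\theta)$ to $y\tan(\chi+\theta)$ as a diameter. Applying this to (6) gives
$$
\begin{aligned}
y^TKy&\ge\cot((\lambda+1)\theta)\,|y|^2&&\text{for }y\in\mathcal V,\\
|P_\perp Ky|&\le\tan(\lambda\theta)\,|y|&&\text{for }y\in\mathcal V^\perp.
\end{aligned}\tag{10}
$$

We draw two conclusions, using $\theta\le\sqrt\varepsilon\le2\theta$ and $\lambda\theta<\pi/4$. First, $K$ distinguishes $X$ from $Y$. By (10),
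$$
\operatorname{tr}K(X-Y)\ge\cot((\lambda+1)\theta)-\tan(\lambda\theta)=\frac{\cos((2\lambda+1)\theta)}{\sin((\lambda+1)\theta)\cos(\lambda\theta)}\ge\frac{c_1}{\sqrt\varepsilon},
$$
where $c_1=\cos((2\lambda+1)\theta_0)/(\lambda+1)>0$.

Second, $K$ has small Frobenius norm. By (9), (10) and the bound on $\dim\mathcal V$,
$$
\begin{aligned}
\|K\|_F^2&=\|P_\perp KP_\perp\|_F^2+\|P_\perp KP\|_F^2+\|PK\|_F^2\\
&\le m\tan^2(\lambda\theta)+2\varepsilon^2m\cot^2((\lambda-1)\theta)\le c_2\,\varepsilon m,
\end{aligned}
$$
where $c_2=4\lambda^2+8/(\lambda-1)^2$.

Since $K$ has at most $|\mathcal E|$ nonzero entries, these estimates combine to give
$$\frac{c_1}{\sqrt\varepsilon}\le\frac\mu m\sum_{i,j}|K_{ij}|\le\frac\mu m\sqrt{|\mathcal E|}\,\sqrt{c_2\varepsilon m}.$$
This is (8), with $c_0=c_1^2/c_2$.

Sections IV-A and IV-B construct the certificates that yield 2), and Section IV-C proves 3). ∎

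## IV. Examples

### A. A Grounded Network

Let $2/\sqrt m\le\varepsilon\le\varepsilon_0$, and choose the angles as in (7). Let $\Gamma$ consist of $m$ parallel edges with a common tail. The circuit in Example 1 is then planar and grounded. Its cut space is spanned by the vector of ones $\mathbf 1$, so $\dim\mathcal V=1\le\varepsilon^2m$.

Choose $b\perp\mathbf 1$ with entries $\pm1$, apart from one zero if $m$ is odd. The matrices
$$X=\mathbf 1\mathbf 1^T/m,\qquad Y=bb^T/|b|^2$$
form a 3-certificate. By (8),
$$\ell(G,\varepsilon)\ge\frac{c_0m}{9\varepsilon^2}.$$
This proves the grounded case of Theorem 4, claim 2). It is a control counterpart of the Alon–Boppana type obstruction to sparsifying the complete graph [12].

### B. A Planar Network with Many Length Scales

With the same range of $\varepsilon$ and the same angles, we now construct a certificate with $\mu$ of order $1/\ln(\varepsilon^2m)$. We use the diamond graphs, whose cuts and circulations are known to be described by Haar-type functions [16]. Set
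$$k=\lfloor\log_4(\varepsilon^2m)\rfloor\ge1,\qquad N=\lfloor m/4^k\rfloor,\qquad m'=4^kN\ge m/2.$$

Start from a single directed edge. At each of $k$ steps, replace every edge by two parallel directed paths of length two. Label the four new edges by letters $(p,q)\in\{\pm1\}^2$. Here $p$ identifies the path, while $q=+1$ on the first edge of a path and $q=-1$ on the second. Each final edge is then labelled by a word
$$\big((p_1,q_1),\dots,(p_k,q_k)\big).$$
Replace each final edge by $N$ parallel copies with the same label, and add $m-m'$ unlabelled loops. The resulting graph $\Gamma$ is planar and has $m$ edges.

Vectors in its cut space $\mathcal V$ vanish on loops and agree on parallel copies. Hence $\dim\mathcal V\le4^k\le\varepsilon^2m$.

Let $\sigma$ be a word of length $j-1$, where $1\le j\le k$. The edges whose labels begin with $\sigma$ form a subgraph $\Gamma_\sigma$, which meets the other labelled edges only at its two end nodes. Define edge vectors by
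$$a_\sigma(e)=q_j(e),\qquad b_\sigma(e)=p_j(e)\qquad\text{for }e\in\Gamma_\sigma,$$
with both equal to zero elsewhere.

The vector $a_\sigma$ lies in $\mathcal V$. Each node of $\Gamma_\sigma$ has a height $h$ between $0$ and $H=2^{k-j+1}$, which increases by one along every edge. The edges with $q_j=+1$ are exactly those in the lower half. Thus $a_\sigma$ is the vector of increments of the potential that equals $\min(h,H-h)$ on $\Gamma_\sigma$ and zero elsewhere.

The vector $b_\sigma$ is a circulation. At an inner node of $\Gamma_\sigma$, equally many of its edges enter and leave, and all of them have the same $p_j$. At an end node, its edges all enter or all leave, and half of them have each value of $p_j$.

Now put
$$X=\frac1{km'}\sum_\sigma a_\sigma a_\sigma^T,\qquad Y=\frac1{km'}\sum_\sigma b_\sigma b_\sigma^T,$$
where the sums run over all words of length $0,\dots,k-1$. Each labelled edge lies in exactly $k$ of the subgraphs $\Gamma_\sigma$, so both traces equal one. For labelled edges $e$ and $f$,
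$$km'\,(X-Y)_{ef}=\sum_j\big(q_j(e)q_j(f)-p_j(e)p_j(f)\big),$$
where the sum runs over those $j$ for which the two labels share their first $j-1$ letters.

If the $j$th letters also agree, the summand is $1-1=0$. So only the first position at which the labels differ can contribute, and its contribution has modulus at most 2. Entries involving a loop vanish. It follows that
$$|X_{ef}-Y_{ef}|\le\frac{2}{km'}\le\frac4{km}\quad\text{for all }e,f.$$
We have found a $(4/k)$-certificate. Since $k\ge\frac12\log_4(\varepsilon^2m)$, inequality (8) gives
$$\ell(G,\varepsilon)\ge\frac{c_0}{16}\,\frac{mk^2}{\varepsilon^2}\ge\frac{c_0}{64}\,\frac{m\log_4^2(\varepsilon^2m)}{\varepsilon^2}.$$
This completes the proof of Theorem 4, claim 2).

### C. A Relaxation System that Needs a Dense Controller

Fix $0<\varepsilon<1$, and let $\eta=(1-\varepsilon)/8$, so that $2/(1+2\eta)>1+\varepsilon$. We first find $\delta>0$ and, for all large $m$, a projection $P$ such that $U=2P-I$ satisfies
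$$
|z^TUz|\le\eta|z|^2\quad\text{whenever $z$ has at most }d=\lfloor\delta m\rfloor\text{ nonzero entries.}\tag{11}
$$

This is the usual restricted isometry argument [17]. Let $P$ be a uniformly random projection of rank $\lfloor m/2\rfloor$. On the unit sphere, the function $z\mapsto z^TUz$ is 2-Lipschitz and has mean $0$ or $-1/m$. Concentration of measure [18, Theorem 5.1.4] and rotation invariance show that, for a fixed unit vector $z$ and $m\ge4/\eta$,
$$\mathbb P\big(|z^TUz|>\eta/2\big)\le2e^{-c_3\eta^2m},$$
where $c_3>0$ is an absolute constant.

The unit sphere of each $d$-dimensional coordinate subspace has a $\frac14$-net of at most $9^d$ points. The modulus of a quadratic form on that sphere is at most twice its largest modulus on the net. Hence (11) fails with probability at most $2(9em/d)^de^{-c_3\eta^2m}$. This is less than one if $\delta$ is small enough in terms of $\eta$ and $m$ is large.

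Use such a $P$ in Example 1, with $\psi=\frac12\arcsin\eta$ and $\varphi=\pi/2-\psi$. Then
$$\Lambda^2=\tfrac12(I-U\cos2\psi),\qquad B^2=\tfrac12(I+U\cos2\psi),\qquad\Lambda B=\tfrac\eta2I.$$
If $y$ and $v$ each have at most $d$ nonzero entries, then (11) gives
$$|\Lambda y+Bv|^2\le\tfrac12(1+2\eta)\,(|y|^2+|v|^2).$$

Suppose that some sensor $j$ is linked to at most $d$ actuators. Take $y(t)=\min(t,1)\,e_j$, where $e_j$ is the $j$th coordinate vector. Set $v=\mathcal K(y)$ and define $w$ by (3). Since $\mathcal K(0)=0$, at most $d$ components of $v$ are nonzero. Writing $\|\cdot\|_T$ for the $\mathscr L_2$ norm on $[0,T]$, we obtain
$$\|w\|_T\le|B^{-1}e_j|+\sqrt{\tfrac12(1+2\eta)}\;\|(y,v)\|_T.$$
The last norm tends to infinity with $T$. Therefore
$$J\ge\frac2{1+2\eta}>(1+\varepsilon)J_*.$$
So in a controller with $J\le(1+\varepsilon)J_*$, every sensor is linked to more than $\delta m$ actuators. This proves Theorem 4, claim 3).

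## V. Conclusions

For stable relaxation circuits without transformers, the optimal controller of [2] can be replaced by a static gain with $O(m\log^2m/\varepsilon^2)$ nonzero entries, at a relative loss of at most $\varepsilon$. For large $m$ and $m^{-1/3}\le\varepsilon\le\varepsilon_0<1/3$, planar RC networks show that this order cannot be improved, even with dynamics or nonlinearity. For general stable relaxation systems, any fixed improvement on the factor 2 achieved by decentralised control can require a constant fraction of all possible links.

For circuits, the bounds do not determine the exact order when $1/3\le\varepsilon<1$. They also leave a logarithmic gap for floating ports when $\varepsilon$ is only slightly larger than $m^{-1/2}$.

## Appendix

**Lemma 1.** *Let $G$ be a network system with $m$ ports, let $\tau>0$, and put $M=\tau G_0(I+\tau G_0)^{-1}$. Then $\|\operatorname{abs}(M_{\rm off})\|\le2\ln(2m)$. If $G$ is grounded, then $\|\operatorname{abs}(M_{\rm off})\|\le1$.*

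*Proof.* For real $s>0$, every element has positive admittance, so $G(s)$ is the impedance or admittance matrix of a resistive circuit. Discard the components that contain no port terminal, and eliminate the remaining nodes that are not terminals. Schur complements of Laplacians are Laplacians, so this leaves a Laplacian $L$ on at most $2m$ nodes.

Let $W$ be the node-port incidence matrix. The potentials $z$ and port currents $i$ satisfy $Lz=Wi$, and the port voltages are $W^Tz$. Add an edge of conductance $g>0$ across each port. The principal submatrix of the new transfer current matrix on these edges is
$$\Pi_0=gW^T(L+gWW^T)^\dagger W.$$
We have $(L+gWW^T)z=W(i+gW^Tz)$, and the columns of $W$ lie in the range of $L+gWW^T$. Hence
$$\Pi_0\,(i+gW^Tz)=gW^Tz.$$

If $G$ is an impedance, then $W^Tz=G(s)i$, and the choice $g=\tau$ gives $\Pi_0=I-(I+\tau G(s))^{-1}$. If $G$ is an admittance, then $i=G(s)W^Tz$, and the choice $g=1/\tau$ gives $\Pi_0=(I+\tau G(s))^{-1}$. In both cases the off-diagonal entries of $\Pi_0$ have the same moduli as those of $\tau G(s)(I+\tau G(s))^{-1}$.

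The norm of a nonnegative matrix does not increase when entries are set to zero. The first claim therefore follows from Theorem 2 on letting $s\downarrow0$.

In the grounded case, orient all ports towards the common node. This does not change $\operatorname{abs}(\Pi_0)$. The entries of $\Pi_0/g$ are then entries of the inverse of a connected Laplacian with one row and column deleted, and are thus nonnegative. So $\|\operatorname{abs}(\Pi_0)\|=\|\Pi_0\|\le1$, and we again let $s\downarrow0$. ∎

The next lemma is the reduction from entrywise to spectral sparsification used by Zouzias [19], combined with a diagonal scaling.

**Lemma 2.** *Let $M\in\mathbb R^{m\times m}$ be symmetric with $\|\operatorname{abs}(M_{\rm off})\|\le\kappa$, and let $0<\eta\le\kappa$. There is a symmetric $\tilde M$ with at most $m+2m\lceil(18\kappa/\eta)^2\rceil$ nonzero entries such that $M\preceq\tilde M\preceq M+\eta I$.*

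*Proof.* Applying the Perron–Frobenius theorem to each irreducible block of $\operatorname{abs}(M_{\rm off})$ gives a positive vector $\rho$ with $\sum_{j\ne i}|M_{ij}|\rho_j\le\kappa\rho_i$ for all $i$. For $i<j$ put
$$z_{ij}=\sqrt{|M_{ij}|}\,\Big(\sqrt{\rho_j/\rho_i}\;e_i+\operatorname{sgn}(M_{ij})\sqrt{\rho_i/\rho_j}\;e_j\Big),$$
and let $S=\sum_{i<j}z_{ij}z_{ij}^T$. Then $S_{\rm off}=M_{\rm off}$ and $S_{ii}\le\kappa$, so $S\preceq2\kappa I$.

Apply Theorem 3 with $d=\lceil(18\kappa/\eta)^2\rceil\ge9$. The reweighted sum $\tilde S$ has at most $2dm$ nonzero off-diagonal entries, and
$$0\preceq\tilde S-S\preceq\frac{4\sqrt d}{(\sqrt d-1)^2}\,S\preceq\frac{18\kappa}{\sqrt d}\,I\preceq\eta I.$$
Since $M-S$ is diagonal, $\tilde M=M-S+\tilde S$ has the required properties. ∎

*Proof of Theorem 2.* The result belongs to [11], and no novelty is claimed for the following heat flow argument.

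Loops contribute zero rows and columns to $\Pi$, and distinct components contribute distinct blocks. We may therefore assume that the graph is connected, has no loops, and has $n\ge2$. It suffices to bound $z^T\operatorname{abs}(\Pi)z$ for unit vectors $z$ with positive entries.

For each node $a$ let $\pi_a=\frac12\sum_{e\ni a}z_e^2$. These numbers are positive and sum to one. Put
$$\Delta=\operatorname{diag}(\pi),\qquad H_t=e^{-t\Delta^{-1}L}\Delta^{-1}.$$
The matrix $H_t$ is symmetric, has positive entries for $t>0$, and satisfies $H_{2t}=H_t\Delta H_t$. Denote its columns by $h_t^a$. Since the $b_e$ lie in the range of $L$,
$$b_e^TL^\dagger b_f=\int_0^\infty b_e^TH_tb_f\,dt=2\int_0^\infty\sum_a\pi_a\,(b_e^Th^a_t)(b_f^Th^a_t)\,dt.$$
It follows that
$$
z^T\operatorname{abs}(\Pi)z\le2\sum_a\pi_a\int_0^\infty\Big(\sum_ez_e\sqrt{c_e}\,|b_e^Th_t^a|\Big)^2dt.\tag{12}
$$

Fix $a$ and write $h=h^a_t$. Then $\sum_i\pi_ih_i=1$ for all $t$, and $h\to\mathbf 1$ as $t\to\infty$. The entropy $\Phi(t)=\sum_i\pi_ih_i\ln h_i$ starts at $\ln(1/\pi_a)$, tends to zero, and satisfies
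$$-\dot\Phi=\sum_{e=\{i,j\}}c_e(h_i-h_j)(\ln h_i-\ln h_j).$$
The logarithmic mean is at most the arithmetic mean, so
$$(h_i-h_j)^2\le\tfrac12(h_i+h_j)(h_i-h_j)(\ln h_i-\ln h_j).$$
By the Cauchy–Schwarz inequality, the integrand in (12) is at most
$$-\dot\Phi\sum_{e=\{i,j\}}\tfrac12z_e^2(h_i+h_j)=-\dot\Phi\sum_i\pi_ih_i=-\dot\Phi.$$
Therefore $z^T\operatorname{abs}(\Pi)z\le2\sum_a\pi_a\ln(1/\pi_a)\le2\ln n$. ∎
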